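# CONTINUITY OF THE HAMILTONIAN AS AN OPTIMALITY TEST IN SMOOTH NONCONCAVE INFINITE HORIZON PROBLEMS: A SHARP ENTROPY THRESHOLD

Claude

*Autonomous unpublished manuscript*

Michel proved that the Hamiltonian of an optimal trajectory tends to zero. We prove a converse which uses no concavity. From each initial state, choose a normal extremal made of finitely many smooth regimes. Suppose that it is either bounded, with entropy below the discount rate $r$, or asymptotically balanced, with values growing at a rate below $r$. No regularity of the choice is required. These extremals are all optimal if and only if the initial Hamiltonian, as a function of the state, never jumps upward along an admissible trajectory and satisfies a limit inequality. Continuity and a lower bound suffice. The entropy restriction is automatic with one state variable, cannot be omitted with two, and in general cannot be relaxed to allow equality. Moreover, the values of the bounded extremals of entropy at most $h<r$ from a given state form a set of Hausdorff dimension at most $h/r$, and this bound is attained.

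## 1. INTRODUCTION

In an autonomous discounted problem, Michel [**12**] showed that the maximized Hamiltonian vanishes at infinity. In the normal case, the value of a trajectory which passes this test is its initial Hamiltonian divided by the discount rate. This is the relation used by Weitzman [**18**] and Skiba [**16**]. Michel proposed to select trajectories by his test and then to apply sufficient conditions. But the usual sufficient conditions require concavity [**3**], and later refinements of the transversality condition [**4**, **10**] are necessary conditions. Without concavity, uncountably many trajectories from the same state may pass the test.

The practice since Skiba is to compute some branches of candidates and to join them where their Hamiltonians are equal [**8**, **17**]. To conclude that the result is optimal, one usually needs an existence theorem and a complete list of candidates, and with several state variables the list is seldom available. We ask whether matching the Hamiltonians is by itself a proof of optimality.

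When the chosen trajectories form a sufficiently regular field, the methods of Boltyanskii [**5**] and of Piccoli and Sussmann [**14**] apply. They require a form of differentiability of the family with respect to the initial state. In the geometric study of discounted Hamiltonian systems, Arnaud and Fejoz [**1**] used Yomdin's inequality to show that a smooth invariant submanifold with small entropy is isotropic. Theirs is the closest earlier result, and the idea of comparing entropy with the discount rate comes from it. For Tonelli Hamiltonians on closed manifolds, [**2**] identifies the value function with the graph selector of a generalized invariant Lagrangian.

Our assumptions bear on each trajectory separately, and the family need not even be measurable. Section 2 gives a necessary and sufficient condition for the optimality of a family of normal, piecewise smooth extremals which are balanced, or bounded with entropy below $r$. Section 3 lists cases where no entropy has to be computed, and bounds the set of values left by Michel's test. Section 4 treats Skiba's model and shows that the threshold $r$ is exact. The Appendix contains the proofs.

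## 2. NECESSARY AND SUFFICIENT CONDITIONS FOR THE OPTIMALITY OF A FAMILY OF EXTREMALS

Let $r>0$. For each initial state $x$, the problem is to *maximize*

$$
\int_0^\infty e^{-rt}g(X(t),C(t))\,dt \tag{1}
$$

*subject to*

$$
\dot X(t)=f(X(t),C(t)),\qquad X(0)=x. \tag{2}
$$

As in [**12**], the state remains in an open set $E\subset R^n$, and controls are piecewise continuous with values in a topological space $B$. The functions $f,g,f_X,g_X$ are continuous. A solution of (2) on $[0,\infty)$ is *admissible* if (1) converges, and $V(x)$ denotes the supremum of (1). The maximized current value Hamiltonian is

$$
H(x,p)=\sup_{c\in B}\{g(x,c)+p\cdot f(x,c)\}.
$$

An *extremal* is a solution of (2) on $[0,\infty)$ together with a continuous price $p(t)$ such that, wherever $C$ is continuous,

$$
\dot p=rp-g_X(X,C)-p\cdot f_X(X,C),\qquad g(X,C)+p\cdot f(X,C)=H(X,p).
$$

Thus our extremals are normal. We write $z(t)=(X(t),p(t))$. Michel's condition is $e^{-rt}H(z(t))\to0$.

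DEFINITIONS: A *regime* is a $C^\infty$ function $G$ on an open set $U\subset E\times R^n$, together with a system of $C^\infty$ coordinates on $U$. The coordinates are $(x,p)$ unless others are specified. A regime has a vector field, with flow $\Phi_t$, and a differential form:

$$
Z=(G_p,\ rp-G_x),\qquad \beta=p\cdot dx-dG/r. \tag{3}
$$

An extremal *follows* the regime on an interval if $z(t)\in U$, $\dot z=Z(z)$, and $H(z(t))=G(z(t))$ on that interval.

We fix a countable list of regimes. We consider extremals which follow finitely many of them on consecutive closed intervals, the last interval being $[T,\infty)$. The next two definitions refer to the last regime and to $t\ge T$.

(A) The extremal is *bounded* if $z(t)$ remains in a compact subset of $U$. Its *entropy* is the infimum of the Kolmogorov–Sinai entropies, for the map $\Phi_1$, of the weak limit points of the measures $N^{-1}\sum_{j<N}\delta_{z(T+j)}$.

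(B) The extremal is *balanced* if the following hold in the coordinates of the regime. Its velocity has a limit. The balls of some fixed radius centered on the trajectory lie in the coordinate domain, and $Z$ and each of its derivatives are bounded on their union. Along the trajectory, $G$ and the coefficients of $\beta$ are $O(e^{\gamma t})$ for some $\gamma<r$.

An extremal is *tame* if it is balanced, or bounded with entropy less than $r$.

If $H$ is smooth on $U$, every extremal in $U$ follows the regime $G=H$, by the envelope theorem. If $f$ and $g$ are smooth and $C(t)=\kappa(z(t))$ for a smooth feedback $\kappa:U\to B$, the extremal follows $G=g(x,\kappa)+p\cdot f(x,\kappa)$. So arcs on which a control constraint binds are allowed, and no transversality of the switches is required. Case (B) is meant for growth or extinction, in logarithmic coordinates.

In every regime $\dot G=rp\cdot\dot X=r(G-g)$. Hence

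$$
H(z(0))=r\int_0^t e^{-rs}g(X(s),C(s))\,ds+e^{-rt}H(z(t)). \tag{4}
$$

A bounded or balanced extremal therefore satisfies Michel's condition, is admissible, and has value $H(z(0))/r$.

The main step is an envelope formula for these values. It involves neither optimality nor differentiability.

LEMMA: *For every $\varepsilon>0$, the set of initial points of tame extremals is a countable union of sets $A_i$, with numbers $\eta_i>0$, such that $\sum_i\eta_i<\varepsilon$ and*

$$
|H(x',p')-H(x,p)-rp\cdot(x'-x)|\le\varepsilon|x'-x|+\eta_i \tag{5}
$$

*whenever $(x,p)$ and $(x',p')$ belong to $A_i$. For the bounded extremals of entropy less than $\alpha r$, where $0<\alpha\le1$, the same holds with $\sum_i\eta_i^\alpha<\varepsilon$.*

PROOF: Deferred to the Appendix.

THEOREM: *For each $x\in E$, let a tame extremal starting from $x$ be given. Denote its initial price by $\lambda(x)$, and put $M(x)=H(x,\lambda(x))$. These extremals are all optimal if and only if every admissible trajectory $X$, from any initial state, satisfies the following two conditions.*

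(i) *$M(X(t))$ has no upward jump:*

$$
\limsup_{s\downarrow t}M(X(s))\le M(X(t))\quad(t\ge0),\qquad M(X(t))\le\liminf_{s\uparrow t}M(X(s))\quad(t>0).
$$

(ii) $\limsup_{t\to\infty}e^{-rt}M(X(t))\ge0$.

*In that case $M=rV$. In particular, the extremals are all optimal if $M$ is continuous and bounded below.*

PROOF: Deferred to the Appendix.

REMARKS: Condition (i) is modeled on the weak continuity conditions of [**14**], and (ii) is its counterpart at infinity. If $g$ is bounded below, then so is $M$ by (4), and (ii) is automatic. If in addition $V$ is continuous, *a family of tame extremals is optimal exactly when its Hamiltonian is a continuous function of the state.*

The price $\lambda$ may jump, as it does at Skiba's indifference points. The continuation of a chosen extremal need not be a chosen extremal. No controllability is assumed, the existence of optimal solutions is part of the conclusion, and nothing has to be known about the extremals which were not chosen.

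Boundedness is closely related to Michel's condition. Suppose that $g$ is bounded and, as in the corollary of [**12**], that the speeds $f(X(t),B)$ contain a ball of fixed radius $\rho$ about the origin. Michel's condition and (4) give $|H(z(t))|\le\sup|g|$, and the maximum condition then gives $\rho|p(t)|\le2\sup|g|$.

## 3. APPLICATION TO THE SELECTION OF TRAJECTORIES

In many models the entropy vanishes for structural reasons.

COROLLARY 1: *Let $H$ be $C^\infty$ on an open set $U$. For each state, let an extremal be given which remains in some compact subset of $U$. Assume that $M$ is continuous and bounded below. Then all these extremals are optimal in each of the following cases:*

(a) *each of them converges to a stationary point or to a periodic orbit;*

(b) *$n=1$;*

(c) *$n=2$, $\lambda$ is continuous, and $p(t)=\lambda(X(t))$ along each of them;*

(d) *$U=E\times R^n$, and each function $H(x,\cdot)$ has its unique minimum at $p=0$.*

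Case (a) needs no hyperbolicity, and the limits may be infinite in number. Case (d) includes the adjustment cost problem $\dot X=C\in R^n$, $g=\pi(X)-|C|^2/2$, in any dimension and with a smooth profit $\pi$ of any shape.

The lemma also measures how selective Michel's condition is. The next statement is a form of Sard's theorem for the infinite horizon.

COROLLARY 2: *The values of the tame extremals starting from a given state form a set of Lebesgue measure zero. For $0\le h<r$, the values of those which are bounded with entropy at most $h$ form a set of Hausdorff dimension at most $h/r$.*

Finally, the integrability condition of classical field theory does not have to be checked.

COROLLARY 3: *In the setting of the theorem, if $\lambda$ and $M$ are continuous, then $M$ is continuously differentiable and $\lambda=DM/r$.*

For graphs, this replaces the smoothness required in [**1**] by continuity.

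PROOFS: Deferred to the Appendix.

## 4. EXAMPLES

EXAMPLE 1—*Growth with a nonconcave technology* [**16**]: Let $\dot k=F(k)-c$ with $k,c>0$, and let $g=c^{1-\theta}/(1-\theta)$ with $0<\theta<1$. Net output $F$ is any $C^\infty$ function on $[0,\infty)$ with $F(0)=0$ and $F'(0)<r$. The Hamiltonian is smooth for $p>0$, and $c=p^{-1/\theta}$. Extremals converging to a stationary point with $k,c>0$ are tame.

Consider also the extinction paths on which

$$
k\to0,\qquad c/k\to m=\frac{r-(1-\theta)F'(0)}{\theta}>0 .
$$

In the coordinates $(\log k,\log c)$,

$$
Z=\left(\frac{F(k)}{k}-\frac ck,\ \frac{F'(k)-r}{\theta}\right).
$$

This field converges along such a path, and its derivatives are bounded on a uniform neighborhood of the path. The Hamiltonian and the coefficients of $\beta$ are $O(c^{1-\theta})$, and $c^{1-\theta}$ has asymptotic growth rate $r-m<r$. So these paths are balanced, although their prices are unbounded.

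Since $g\ge0$, any choice of extremals of these two kinds, one for each $k$, is optimal as soon as its Hamiltonian is continuous in $k$.

EXAMPLE 2—*Two state variables*: Let $r\ne\log2$. We construct a problem with smooth bounded data and a set of bounded extremals of entropy at most $\log 2$, with the following properties.

- *If $r>\log2$, their values from one state form a set of dimension $(\log2)/r$.*
- *If $r<\log2$, one of them can be chosen from each state so that $M\equiv0$ and none is optimal.*

Put $\delta=e^{-r}$ and $\epsilon=|\delta-1/2|$. The state $(\vartheta,y)$ lies in the annulus $(R/\mathbb Z)\times(-2,2)$, which we identify with an open subset of the plane. With $c\in[-1,1]$, let

$$
\dot\vartheta=1,\qquad \dot y=\chi(\vartheta)(c-y),\qquad g=\kappa(\vartheta)u(y),\qquad u(y)=\phi(y)+\epsilon y^2/2 .
$$

Here $\phi$ is smooth, $|\phi|\le1$, and $\phi(y)=\operatorname{sign}y$ for $|y|\ge1/2$. The functions $\chi,\kappa\ge0$ are smooth, are supported in $[1/5,2/5]$ and $[3/5,4/5]$ respectively, and satisfy

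$$
\int_0^1\chi\,d\vartheta=\log10,\qquad \int_0^1e^{-r\vartheta}\kappa\,d\vartheta=1 .
$$

To obtain $E$, remove the states with $\vartheta\in[1/5,2/5]$ from which neither constant control $\omega=\pm1$ gives $\omega y>1/2$ at $\vartheta=2/5$. The removed set is closed in the annulus.

Start at $\vartheta_0\in[0,1)$ and use a constant control $\omega_j=\pm1$ during the $j$th turn, $j\ge0$. If $\vartheta_0\in[1/5,2/5]$, choose $\omega_0$ so that $\omega_0y>1/2$ at $\vartheta=2/5$. Let $y_j$ be the value of $y$ at the end of turn $j$. For $j\ge1$,

$$
y_j=0.1\,y_{j-1}+0.9\,\omega_j,\qquad \omega_jy_j\ge0.7,\qquad 0\le u(y_j)-\omega_j\le2\epsilon .
$$

The trajectory stays in a compact subset of $E$. Its value is

$$
e^{r\vartheta_0}\Big[a\,u(y_0)+\sum_{j\ge1}\delta^ju(y_j)\Big],\qquad a=\int_{\vartheta_0}^1e^{-r\vartheta}\kappa\,d\vartheta\in[0,1]. \tag{6}
$$

Take the bounded solution of $\dot p_y=(r+\chi)p_y-\kappa u'(y)$, and then the bounded solution of the equation for $p_\vartheta$. While $\vartheta\in[1/5,2/5]$ in turn $j$, the price $p_y$ is the product of $\sum_{i\ge0}(\delta/10)^iy_{j+i}$ and a positive factor bounded away from zero. The product of this sum with $\omega_j$ is at least $1/2-2/9>0$. So the control $\omega_j$ maximizes the Hamiltonian. Moreover $z(t)$ stays in a compact set near which

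$$
H=p_\vartheta+\chi(\vartheta)\,(|p_y|-p_yy)+\kappa(\vartheta) u(y)
$$

is smooth. Each of these trajectories is therefore a bounded extremal.

Every limit point of $z(j)$ is determined by a two-sided sequence of signs. It depends continuously on that sequence, and $\Phi_1$ corresponds to the shift. Hence the entropy is at most $\log2$.

Let $\delta<1/2$. Fix the initial state and $\omega_0$. If two sign sequences first differ at $j$, the brackets in (6) differ by an amount between $2\delta^j(1-b)$ and $2\delta^j(1+b)$, where $b=(\delta+\epsilon)/(1-\delta)<1$. The values thus form a Cantor set of dimension $(\log2)/r$. The bound of Corollary 2 is attained for every ratio $h/r$ in $(0,1)$.

Let $\delta>1/2$, so that $1+2\epsilon=2\delta$. Put $R_0=-a\,u(y_0)/\delta$ and, with $\operatorname{sign}0=1$, define

$$
\omega_j=\operatorname{sign}R_{j-1},\qquad R_j=(R_{j-1}-u(y_j))/\delta\qquad(j\ge1).
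$$

By induction $|R_j|\le2$. The series in (6) telescopes to $\delta R_0$, so the value is zero. By (4), $M\equiv0$. But the choice $\omega_j=1$ for all $j\ge1$ makes the bracket at least $-1+\delta/(1-\delta)>0$. None of the chosen extremals is optimal. Since $r$ may be arbitrarily close to $\log 2$, no larger multiple of $r$ can serve as threshold, even in the plane.

EXAMPLE 3—*Failure at the threshold, with a smooth price function*: The geometry used here is known from the study of Anosov flows [**13**]; see also [**1**]. Let

$$
A=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad e^r=\frac{3+\sqrt5}{2},\qquad Av=e^rv,\qquad |v|=1 .
$$

Let $N$ be the compact three-dimensional manifold obtained from $(R^2/\mathbb Z^2)\times R$ by identifying $(y,\vartheta+1)$ with $(Ay,\vartheta)$. The vector field $e^{-r\vartheta}v$ and the form $\lambda=-e^{r\vartheta}v\cdot dy$ are well defined on $N$. Consider

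$$
\dot\vartheta=1,\qquad\dot y=c\,e^{-r\vartheta}v,\qquad g=c-c^2/2,\qquad c\in[-2,2].
$$

Near the graph of $\lambda$,

$$
H=p_\vartheta+\tfrac12\,(1+e^{-r\vartheta}p_y\cdot v)^2 .
$$

From each state, $c\equiv0$ and $p=\lambda$ give an extremal, because the adjoint equations reduce to $\dot p_y=rp_y$ and $\dot p_\vartheta=rp_\vartheta$. These extremals are bounded and $M\equiv0$. Their entropy is at most the topological entropy of $A$, which equals $r$. None is optimal, since $c\equiv1$ yields $1/(2r)$.

The manifold $N$ is parallelizable, so $N\times R^j$ is diffeomorphic to an open subset of a Euclidean space for large $j$. Keeping the added coordinates constant, with zero prices, puts the example in the form (1), (2). Thus *the theorem is false if "less than $r$" is replaced by "at most $r$."*

## 5. CONCLUSION

Michel's condition turns the Hamiltonian into a value. For tame extremals, matching these values across states is enough to establish global optimality, given the limit inequality (ii). The threshold has a simple interpretation. Trajectories of entropy $h$ offer about $e^{ht}$ distinguishable histories up to date $t$, and what happens afterward is worth about $e^{-rt}$. If $h<r$, the total ambiguity tends to zero. If $h\ge r$, a nonoptimal family can have a constant Hamiltonian and bounded prices.

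The result is a verification theorem, and does not assert that a tame family exists in every problem. It does not cover abnormal extremals or infinitely many changes of regime.

## APPENDIX

Let $Q=[0,1]^d$. For a $C^k$ map $F$, let $\|F\|_k$ be the largest of the supremum norms of its derivatives of orders $1,\dots,k$. We use three published results.

(R1) (Bowen [**6**, Theorem 2].) Let $\Phi$ be a continuous map of a compact metric space. Let $S$ be the set of points whose empirical measures have a limit point of entropy at most $h$, and let $s>h$. For every $\delta>0$, $S$ is a countable union of sets $S_i$, with integers $N_i\ge0$, such that

$$
\operatorname{diam}\Phi^j(S_i)\le\delta\quad(0\le j\le N_i),\qquad\sum_ie^{-sN_i}<\delta. \tag{7}
$$

(R2) (The Yomdin–Gromov algebraic lemma [**9**, **7**].) A compact semialgebraic subset of $[0,1]^l$ of dimension at most $d$ is the union of the images of at most $K$ maps $Q\to R^l$ with $\|\cdot\|_k\le1$. The number $K$ depends only on $k,d,l$ and on the number and degrees of the defining polynomials.

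(R3) (Kurdyka and Parusiński [**11**].) For a semialgebraic family of subsets of $R^l$, there is a number $K$ with the following property. Each member is a union of at most $K$ sets, within each of which any two points are joined by a rectifiable arc of length at most $K$ times their distance.

We need two consequences. The first is Yomdin's reparametrization step [**20**, **9**], whose derivation we recall.

CLAIM 1: *Let $F:Q\to R^l$ satisfy $\|F\|_k\le L$, with $L\ge1$. The set $\{|F|\le\sqrt{d+1}\}$ is covered by the images of at most $K(k,d,l)L^{d/k}$ maps $\psi:Q\to Q$ of class $C^k$ with $\|F\circ\psi\|_k\le1$.*

PROOF: Cut $Q$ into $\lceil L^{1/k}\rceil^d$ equal cubes and rescale each to $Q$. Then $\|D^kF\|\le1$. If $F_0$ is a Taylor polynomial of degree $k-1$, then $F-F_0$ and its derivatives up to order $k$ are bounded by a constant $K'$. The graph of $F_0$ over $\{w\in Q:|F_0(w)|\le\sqrt{d+1}+K'\}$ has bounded size and complexity. By (R2) it is covered by boundedly many maps $(\psi,F_0\circ\psi)$ with bounded derivatives. Thus $\|F\circ\psi\|_k$ is bounded, and one more bounded subdivision makes it at most 1. ∎

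The second adapts the polynomial approximation which Yomdin used for near-critical values [**19**].

CLAIM 2: *Let $k\ge2$ and $0<\varepsilon,\eta\le1$. Let $\xi:Q\to R^n$ and $u:Q\to R$ satisfy $\|\xi\|_k,\|u\|_k\le L$. The set of points at which*

$$
|du(v)|\le\varepsilon|d\xi(v)|+\eta|v|\qquad\text{for all }v\in R^d \tag{8}
$$

*is a union of at most $K_1\eta^{-d/k}$ sets, on each of which*

$$
|u(w')-u(w)|\le K_0\,\varepsilon\,|\xi(w')-\xi(w)|+K_1\eta .
$$

*Here $K_0$ depends only on $n,d,k$, and $K_1$ only on $n,d,k,L$.*

PROOF: Cut $Q$ into $\lceil\eta^{-1/k}\rceil^d$ equal cubes and rescale each to $Q$. Inequality (8) persists, and the $k$th derivatives are now at most $L\eta$. Taylor polynomials $u_0,\xi_0$ of degree $k-1$ approximate $u,\xi$ and their first derivatives within $K'\eta$, where $K'=K'(n,d,k,L)$. Put $\eta_0=(1+2K')\eta$. The points satisfying (8) lie in

$$
Y=\{w\in Q:\ |du_0(v)|\le\varepsilon|d\xi_0(v)|+\eta_0|v|\ \text{ for all }v\}.
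$$

By the Tarski–Seidenberg theorem, the sets

$$
Y^*=\{(\varepsilon\xi_0(w),\eta_0w):w\in Y\}
$$

form one semialgebraic family, with $\varepsilon,\eta_0$ and the coefficients of $u_0,\xi_0$ as parameters. This family depends only on $n,d,k$. Apply (R3) to it.

An arc in $Y^*$, parametrized by length, has the form $(\varepsilon\xi_0(w(t)),\eta_0w(t))$ with $w(t)\in Y$ Lipschitz. The definition of $Y$ gives $|(d/dt)u_0(w(t))|\le2$ almost everywhere. So on each piece

$$
|u_0(w')-u_0(w)|\le2K\big(\varepsilon|\xi_0(w')-\xi_0(w)|+\eta_0\sqrt d\,\big).
$$

Replacing $u_0,\xi_0$ by $u,\xi$ adds a bounded multiple of $\eta$. ∎

PROOF OF THE LEMMA: We prove both assertions together, taking $\alpha=1$ for balanced extremals. It suffices to treat each of countably many classes of extremals, since one can use $\varepsilon2^{-j}$ for the $j$th class.

*Step 1: an identity.* For any regime, $d\beta=dp\wedge dx$, and (3) gives $\iota_Zd\beta=r\beta$. Hence $\beta(Z)=0$ and, by Cartan's formula,

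$$
\Phi_t^*\beta=e^{rt}\beta. \tag{9}
$$

Fix the sequence $G_1,\dots,G_m$ of regimes followed. Describe an extremal by its initial point and the durations of its first $m-1$ regimes:

$$
w=(x,p,\theta_1,\dots,\theta_{m-1})\in R^d,\qquad d=2n+m-1.
$$

Put $z_0=(x,p)$, and let $z_j(w)$ be the image of $z_{j-1}(w)$ under the flow of $G_j$ for time $\theta_j$. These maps are smooth, with $z_0\in U_1$ and $z_j\in U_j\cap U_{j+1}$, on an open set $W$ containing the parameters of the extremals considered. Define

$$
T_j=\theta_1+\dots+\theta_j,\qquad \Delta_j=\frac{(G_{j+1}-G_j)(z_j)}r,\qquad \Pi=\frac{G_1(z_0)}r+\sum_{j=1}^{m-1}e^{-rT_j}\Delta_j .
$$

Write $\sigma=z_{m-1}$ and $T=T_{m-1}$, with $T_0=0$. From (9) and $\beta_j(Z_j)=0$,

$$
e^{-rT_{j-1}}z_{j-1}^*\beta_j=e^{-rT_j}z_j^*\beta_j=e^{-rT_j}\big(z_j^*\beta_{j+1}+d\Delta_j\big).
$$

Summation gives, on $W$,

$$
p\cdot dx-d\Pi=e^{-rT}\sigma^*\beta_m+r\sum_{j=1}^{m-1}e^{-rT_j}\Delta_j\,dT_j .
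$$

At the parameter of an extremal every $\Delta_j$ vanishes, because both regimes agree with $H$ at the switch. From now on $Z,\Phi_t,\beta$ refer to the last regime, expressed in its coordinates. At such a parameter, for every $t\ge0$,

$$
\Pi=H(x,p)/r,\qquad p\cdot dx-d\Pi=e^{-r(T+t)}(\Phi_t\circ\sigma)^*\beta. \tag{10}
$$

*Step 2: uniform classes.* We divide the extremals into countably many classes. Each class has positive constants $\rho,\ell,b,s,L$ and an integer $k\ge2$ with

$$
(\ell+b)d/k<\alpha b-s,
$$

and the set $S$ of its points $\sigma(w)$ has the following properties.

1. For $y\in S$ and $t\ge0$, the ball of radius $\rho$ about $\Phi_ty$ lies in the domain. On it $\|DZ\|\le\ell$, and $Z$ and its derivatives up to order $k$ are bounded by $L$.
2. $|\beta(\Phi_ty)|\le Le^{(r-b)t}$ for $y\in S$ and $t\ge0$.
3. For every $\delta>0$, $S$ has a cover satisfying (7) with $\Phi=\Phi_1$.

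For bounded extremals, fix a member of a compact exhaustion of $U$ which contains the last arc. Fix also rational numbers $h<s<\alpha r$, with $h$ greater than the entropy. Take $b=r$. Properties 1 and 2 follow from compactness, the constants being chosen in the order $\rho,\ell,k,L$. Property 3 is (R1), applied to the compact set of points whose forward orbit stays in the chosen member.

For balanced extremals, take a rational $b\in(0,r-\gamma)$ and $s=b/2$. Then choose $\rho,\ell,k,L$, in that order and from countable sets, so that properties 1 and 2 hold and $|y|\le L$. To check property 3 we may use the maximum norm. Given $\delta$, choose $a>0$ with $3^{6na/\delta}\le e^{s/2}$. The set $S$ is the union, over rational vectors $v$ and integers $T'$, of the subsets on which $|Z(\Phi_ty)-v|\le a$ for $t\ge T'$.

Fix such a subset. On $[0,T']$ its paths are uniformly bounded and uniformly Lipschitz, so they fall into finitely many groups of uniform diameter at most $\delta$. At the dates $T'+j\delta/(3a)$, record the cell of a grid of mesh $\delta/3$ which contains $\Phi_ty-vt$. Each cell has at most $3^{2n}$ successors. Two paths with the same group and the same record up to date $N$ stay within $\delta$ on $[0,N]$. This gives $O(e^{sN/2})$ sets, whose contribution to the sum in (7) is $O(e^{-sN/2})$. Choosing $N$ large, separately for each $(v,T')$, proves property 3.

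Fix a class. Choose $\varepsilon_1\in(0,1]$ with $r(K_0+1)\varepsilon_1\le\varepsilon$, where $K_0$ comes from Claim 2. After a further countable division, the parameters lie in a closed cube contained in $W$ on which $|p-p_0|\le\varepsilon_1$ for a fixed $p_0$. Identify this cube with $Q$ by an affine map.

*Step 3: charts.* Let $\tau$ be a positive integer, to be chosen below, and put $\Psi=\Phi_\tau$. For $y\in S$ write $y_j=\Psi^jy$. By property 1 and Gronwall's inequality, $\Psi$ is defined on the balls of radius $\rho e^{-\ell\tau}/2$ about these points. There $\|D\Psi\|\le e^{\ell\tau}$, and the derivatives of $\Psi$ up to order $k$ are uniformly bounded. Hence, for a small $\delta_0\le1$ independent of $y$ and $j$, the maps

$$
\Psi_j(v)=\delta_0^{-1}\big(\Psi(y_j+\delta_0v)-y_{j+1}\big),\qquad |v|\le1+\sqrt d,
$$

satisfy $\|\Psi_j\|_k\le e^{\ell\tau}$.

Take a cover (7) with $\delta\le\delta_0$. Fix $i$ and $y\in S_i$, and put $q=\lfloor N_i/\tau\rfloor$. Let $W_i$ be the set of parameters of the extremals of the class for which $\sigma(w)\in S_i$. Where it makes sense, define

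$$
F_j(w)=\big(w,\ \delta_0^{-1}(\Psi^j\sigma(w)-y_j)\big).
$$

Then $|F_j|\le\sqrt{d+1}$ on $W_i$ for $0\le j\le q$.

We cover $W_i$, by induction on $j$, with images of maps $\psi:Q\to Q$ such that $\|F_j\circ\psi\|_k\le1$. For $j=0$, a subdivision into $K_2$ cubes suffices, with $K_2$ independent of $i$ and $\delta$. At stage $j<q$, discard the maps whose image misses $W_i$. For the others, the second component of $F_j\circ\psi$ has norm at most $1+\sqrt d$. So

$$
F_{j+1}\circ\psi=(\mathrm{id}\times\Psi_j)\circ F_j\circ\psi
$$

is defined on $Q$. By the chain rule, its norm $\|\cdot\|_k$ is at most $e^{\ell\tau}$ times a constant depending only on $n,d,k$. Claim 1 then replaces $\psi$ by at most $K_3e^{\ell\tau d/k}$ maps for stage $j+1$, where $K_3=K_3(n,d,k)\ge1$.

Since $K_3$ does not depend on $\tau$, we may fix $\tau$ so that

$$
\tau^{-1}\log K_3+(\ell+b)d/k\le\alpha b-s. \tag{11}
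$$

At stage $q$ there are at most $K_2\exp\{N_i(\tau^{-1}\log K_3+\ell d/k)\}$ maps. Each satisfies $\|\psi\|_k\le1$ and $\|D(\Phi_{q\tau}\circ\sigma\circ\psi)\|\le1$.

*Step 4: summation.* For such a map put $\xi=x\circ\psi$ and $u=(\Pi-p_0\cdot x)\circ\psi$. Their norms $\|\cdot\|_k$ are bounded independently of $\psi$, $i$ and $\delta$. Use (10) with $t=q\tau$, together with property 2. At every point of $\psi^{-1}(W_i)$,

$$
|\psi^*(p\cdot dx-d\Pi)|\le Le^{-bq\tau}\le\eta,\qquad \eta:=Le^{b\tau}e^{-bN_i}.
$$

So (8) holds at these points, with $\varepsilon_1$ in place of $\varepsilon$. If $\delta$ is small, then $\eta\le1$ for every $i$, because $e^{-sN_i}<\delta$.

Claim 2 divides $\psi^{-1}(W_i)$ into at most $K_1\eta^{-d/k}$ sets. Since $\Pi=H/r$ on $W_i$, the initial points corresponding to each of these sets satisfy (5), with additive error $rK_1\eta$.

For fixed $i$, the sum of the $\alpha$th powers of these errors, over all maps and all sets, is at most

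$$
K_4\exp\big\{N_i\big(\tau^{-1}\log K_3+\ell d/k+bd/k-\alpha b\big)\big\}\le K_4e^{-sN_i}
$$

by (11). Here $K_4$ is independent of $i$ and $\delta$. The total over $i$ is less than $K_4\delta$, and $\delta$ may be arbitrarily small. ∎

PROOF OF THE THEOREM: By (4), the extremal chosen from $x$ has value $M(x)/r$. For an admissible trajectory $(X,C)$ put

$$
\varphi(t)=e^{-rt}M(X(t))+r\int_0^te^{-rs}g(X(s),C(s))\,ds .
$$

*Necessity.* If the extremals are optimal, then $M=rV$. Concatenation of trajectories shows that $\varphi$ is nonincreasing, which gives (i). Also $e^{-rt}V(X(t))\ge\int_t^\infty e^{-rs}g\,ds$, and the right side tends to zero. This gives (ii).

*Sufficiency.* Let $I=[t_0,t_1]$ be an interval on which $C$, extended by its one-sided limits, is continuous. Fix $\theta>0$ and put $\varphi_\theta(t)=\varphi(t)-\theta t$. Let $\varepsilon>0$ satisfy $\varepsilon\max_I|\dot X|\le\theta/2$. We first show that $I$ is a countable union of sets $D_i$, with numbers $\eta_i$ of sum less than $\varepsilon$, such that

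$$
\varphi_\theta(t')-\varphi_\theta(t)\le\eta_i\qquad\text{for }t<t'\text{ in }D_i. \tag{12}
$$

Write $\lambda_t=\lambda(X(t))$, $M_t=M(X(t))$, and

$$
\Delta(t,t')=M_{t'}-M_t-r\lambda_t\cdot(X(t')-X(t)).
$$

For an integer $L$, let $I_L$ be the set of $t\in I$ with $|\lambda_t|\le L$ and $|M_t|\le L$. Uniformly for $t\in I_L$, as $t'\downarrow t$ in $I$,

$$
\begin{aligned}
\varphi(t')-\varphi(t)={}&e^{-rt'}\Delta(t,t')+o(t'-t)\\
&+re^{-rt}(t'-t)\big[g(X(t),C(t))+\lambda_t\cdot f(X(t),C(t))-M_t\big].
\end{aligned}
$$

The bracket is nonpositive by the definition of $H$. So $I_L$ is a finite union of sets of small diameter on which

$$
\varphi(t')-\varphi(t)\le|\Delta(t,t')|+\theta(t'-t)/2\qquad(t<t').
$$

Number all these sets, for all $L$, by $j=1,2,\dots$. Divide the $j$th set according to the cover given by the lemma with $\varepsilon2^{-j}$, applied to the points $(X(t),\lambda_t)$. Then (5) yields (12).

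We conclude with the first passage argument of Zygmund's monotonicity lemma [**15**]. Suppose that $\varphi_\theta(t_1)>\varphi_\theta(t_0)$. For a level $y$ strictly between these numbers, let

$$
t_y=\inf\{t\in I:\varphi_\theta(t)\ge y\}.
$$

The first inequality in (i) gives $\varphi_\theta(t_y)\ge y$, so $t_y>t_0$. The second gives $\varphi_\theta(t_y)\le y$. Thus $\varphi_\theta(t_y)=y$, and $t_y$ increases strictly with $y$. By (12), the levels with $t_y\in D_i$ form a set of diameter at most $\eta_i$. These sets cover the interval of levels, so

$$
\varphi_\theta(t_1)-\varphi_\theta(t_0)\le\sum_i\eta_i<\varepsilon .
$$

For small $\varepsilon$ this is a contradiction.

Letting $\theta\to0$ and joining consecutive intervals, we obtain $\varphi(t)\le\varphi(0)=M(X(0))$ for all $t$. By (ii), the value of $(X,C)$ is at most $M(X(0))/r$. This is the value of the chosen extremal. ∎

PROOF OF COROLLARY 1: Use the regime $G=H$. We show that each extremal has entropy zero. Its limit measures are invariant under $\Phi_1$ and are carried by the recurrent points of its limit set. It suffices to show that these points are stationary or lie on periodic orbits. Every ergodic component is then carried by a point or by a circle on which $\Phi_1$ is a rotation.

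In case (a) this is the assumption. In case (b) it follows from the Poincaré–Bendixson theorem.

In case (c), the limit set lies in the graph of $\lambda$. An orbit in it projects to a solution of the continuous planar field $H_p(x,\lambda(x))$. By uniqueness for $Z$, this solution has no self-intersection unless the orbit is stationary or periodic. Otherwise, the Jordan curve argument of Poincaré and Bendixson shows that its successive crossings of a short transversal segment are strictly monotone. This excludes recurrence.

In case (d), convexity gives $p\cdot H_p\ge H(x,p)-H(x,0)>0$ for $p\ne0$. Since $\dot H=rp\cdot H_p$, the Hamiltonian is nondecreasing along the extremal, and hence constant on its limit set. On that invariant set $p=0$ and $\dot X=H_p(X,0)=0$. ∎

PROOF OF COROLLARY 2: Take $x'=x$ in (5). By (4), the values are covered by sets of diameter at most $\eta_i/r$. The first assertion of the lemma gives measure zero. The second gives $\alpha$-dimensional Hausdorff measure zero for every $\alpha\in(h/r,1]$. ∎

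PROOF OF COROLLARY 3: On a segment $X(t)=x+tv$ contained in $E$, put

$$
\varphi(t)=\pm\Big[M(X(t))-r\int_0^t\lambda(X(s))\cdot v\,ds\Big].
$$

This function is continuous, and $\varphi(t')-\varphi(t)=\pm\Delta(t,t')+o(t'-t)$ uniformly. As in the proof of the theorem, the lemma gives (12), and the first passage argument shows that $\varphi$ is nonincreasing. This holds for both signs, so $\varphi$ is constant. Hence $M$ has the continuous directional derivatives $r\lambda\cdot v$. ∎
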